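# Random Hashing Is Optimal for Bloom Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bloom features hash the coordinates of a $d$-dimensional vector into $m$ cells and keep the maximum in each cell. With random hashing, $O(n\ln(ed/n)/\epsilon^2)$ cells reproduce the associated MAX kernel to within $\epsilon$ on all $n$-sparse inputs. We ask whether carefully designed hash functions need less memory, and prove that they do not. If $d\ge\epsilon^{-8}$ and $n\ge C\ln(1/\epsilon)$, then every choice of cells, under every scaling of the features, needs $\Omega(n\ln(ed/n)/\epsilon^2)$ cells. The obstacle is the inner product, since a non-linear decoder manages with a factor $1/\epsilon$ fewer cells. The case $n=d$ shows that star discrepancy $\epsilon$ in dimension $d\ge\epsilon^{-3}$ requires $\Omega(d/\epsilon^2)$ points. This improves Hinrichs's bound $\Omega(d/\epsilon)$ and matches the known upper bound.**

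***Keywords*-random features, hashing, lower bounds, discrepancy**

## I. Designing Hash Functions to Save Memory

A random feature map is a Monte Carlo rule for the integral that defines a kernel [1]. Such rules converge slowly, so a standard way to save memory is to replace the random samples with designed ones, as has been done for Fourier features [2].

Cutkosky and Boahen [3] derived a feature map from the Bloom filter [4]. They give a bound of order $n\ln(ed/n)/\epsilon^2$ on the number of features needed to approximate its kernel uniformly on $n$-sparse vectors. This kernel looks like a good candidate for design. It is a single explicit function, it is symmetric in the coordinates, and codes and finite geometries offer many set systems more regular than random ones. Can any of them save memory?

The lower bounds we know of do not answer this. Alon's rank bound [5], applied to nearly disjoint supports, holds for every feature map but loses a factor of $\ln(1/\epsilon)/\epsilon$ when $n$ is large. Chierichetti et al. [6] prove lower bounds with a $1/\epsilon^2$ dependence for sketching coverage functions. Those bounds count the bits needed to describe an unknown function, whereas our target is fixed. For the related fixed-target problem of star discrepancy, the bounds of Hinrichs [7] and Steinerberger [8] grow only as $1/\epsilon$.

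We show that random hashing is optimal up to a constant factor (Theorem A.4). The result is in the spirit of the optimality of random extractors [9]. The proof has two parts.

When $d/n$ is moderate, we choose half of an input at random and bias the other half towards coordinates that collide with it. This idea comes from Alon's bisection bound for graphs [10], extended to uniform hypergraphs by Räty and Tomon [11]. Harris's inequality lets us treat cells of all sizes at once, and an exponential bias supplies the logarithm.

When $d/n$ is large, any two coordinates may collide. We then use convexity to extract a matrix of rank at most $m$ with a large diagonal and small moments. We finish with the entrywise-power argument of Welch [12] and Alon [5].

Section II describes the result, and Section III gives its consequences and limits. All proofs are in the appendix.

## II. Bloom Designs

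We call the elements of $[d]=\{1,\dots,d\}$ *keys*. Any collection of hash functions determines *cells* $S_1,\dots,S_m\subseteq[d]$, where $S_i$ holds the keys sent to position $i$. We allow arbitrary cells and arbitrary weights $w_i\ge0$, and set

$$\phi(x)_i=\sqrt{w_i}\,\max_{j\in S_i}x_j,\qquad K(x,y)=\mathbb E_S\Big[\max_{j\in S}x_j\cdot\max_{j\in S}y_j\Big].$$

Here $S$ contains each key independently with probability $p$, and an empty maximum is $0$. This $K$ is the kernel of [3, Theorem A.8], where $w_i=1/m$. The number of hash functions recommended there gives $p\approx(\ln2)/n$, and we likewise take $p$ of order $1/n$.

Let $D_n$ be the set of vectors in $[0,1]^d$ with at most $n$ non-zero entries. In the range stated in the abstract, the least $m$ for which $|\phi(x)\cdot\phi(y)-K(x,y)|\le\epsilon$ can hold throughout $D_n$ is

$$m=\Theta\!\left(\frac{n\ln(ed/n)}{\epsilon^2}\right).$$

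The lower bound uses only binary inputs with $x=y$. The upper bound holds on all of $[0,1]^d$ (Proposition A.2). So once $p$ is fixed, dense inputs cost no more than inputs with about $1/p$ non-zero entries. Table I compares the bounds up to constant factors.

TABLE I
Comparison between Bounds

| Problem | Earlier lower bound | This paper | Upper bound |
|---|---|---|---|
| MAX kernel, $d/n\ge\epsilon^{-4}$, $n\ge C\ln\frac1\epsilon$ | $\frac{(1+\epsilon n)\ln(d/n)}{\epsilon^2\ln(1/\epsilon)}$, from [5] | $\frac{n\ln(d/n)}{\epsilon^2}$ | $\frac{n\ln(d/n)}{\epsilon^2}$ [3] |
| Star discrepancy, $d\ge\epsilon^{-3}$ | $d/\epsilon$ [7] | $d/\epsilon^2$ | $d/\epsilon^2$ [13] |

## III. Consequences and Limits

### A. Counting with a Bloom Filter

The size of a stored set is commonly estimated as $\ln f/\ln(1-p)$, where $f$ is the fraction of empty cells [14]. Suppose this estimate is within $\epsilon n$ for every set of at most $n$ keys. Then the cells are $\epsilon$-accurate in the sense of Definition A.1. In the range of Theorem A.4, the filter therefore has $\Omega(n\ln(ed/n)/\epsilon^2)$ bits. Since $n$ keys must fill a constant fraction of those bits, it also uses $\Omega(\ln(ed/n)/\epsilon^2)$ hash functions.

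A smaller filter already holds the necessary information. The list-decoding argument of group testing [15] recovers $K$ on $D_n$ from $O(n\ln(ed/n)/\epsilon)$ features (Proposition A.3). Reading the features by an inner product thus costs at least a further factor of order $1/\epsilon$.

### B. Star Discrepancy

The star discrepancy of $N$ points in $[0,1)^d$ is the largest difference, over boxes $\prod_j[0,t_j)$, between the volume of the box and the fraction of points inside it. Heinrich, Novak, Wasilkowski and Woźniakowski [13] showed that $O(d/\epsilon^2)$ points achieve discrepancy $\epsilon$.

Recording which coordinates of each point are close to $1$, as in [8], turns a point set into a family of cells. We deduce that $\Theta(d/\epsilon^2)$ is the true order for $d\ge\epsilon^{-3}$ (Corollary A.10). In particular, no bound $Cd\,\epsilon^{-\gamma}$ with $\gamma<2$ holds for all $d$ and $\epsilon$.

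### C. The Range of Parameters

We have not optimized the exponent in the condition $d\ge\epsilon^{-8}$. Some polynomial condition is necessary, because designs do beat the bound when $n=d$ and $\ln(1/\epsilon)/\ln d\to\infty$ (Proposition A.11).

We do not treat $n$ below order $\ln(1/\epsilon)$. For $n=1$ and $p=1/2$, equally weighted cells that approximate $K$ form a binary code with all relative distances $1/2\pm O(\epsilon)$. The question then becomes the classical one of whether the Gilbert–Varshamov bound has the right order for such codes.

## IV. Conclusions

In high dimension, no choice of hash functions or feature scales improves on random Bloom features by more than a constant factor. The sparsity, the logarithm of the dimension and the inverse square of the error all appear in the lower bound, and they multiply. Our proof uses the fact that each feature is a maximum over a cell. We do not know whether the same bound holds for every feature map that approximates the MAX kernel.

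## References

[1] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[2] H. Avron, V. Sindhwani, J. Yang, and M. Mahoney. Quasi-Monte Carlo feature maps for shift-invariant kernels. *JMLR*, 17, 2016.

[3] A. Cutkosky and K. Boahen. Bloom features.

[4] B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 13, 1970.

[5] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18, 2009.

[6] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: a simple proof and three applications. arXiv:2606.13182, 2026.

[7] A. Hinrichs. Covering numbers, Vapnik–Červonenkis classes and bounds for the star-discrepancy. *J. Complexity*, 20, 2004.

[8] S. Steinerberger. An elementary proof of a lower bound for the inverse of the star discrepancy. *J. Complexity*, 75, 2023.

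[9] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 13, 2000.

[10] N. Alon. On the edge-expansion of graphs. *Combin. Probab. Comput.*, 6, 1997.

[11] E. Räty and I. Tomon. Bisection width, discrepancy, and eigenvalues of hypergraphs. Preprint, 2024.

[12] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 20, 1974.

[13] S. Heinrich, E. Novak, G. Wasilkowski, and H. Woźniakowski. The inverse of the star-discrepancy depends linearly on the dimension. *Acta Arith.*, 96, 2001.

[14] K.-Y. Whang, B. Vander-Zanden, and H. Taylor. A linear-time probabilistic counting algorithm for database applications. *ACM Trans. Database Syst.*, 15, 1990.

[15] P. Indyk, H. Ngo, and A. Rudra. Efficiently decodable non-adaptive group testing. In *SODA*, 2010.

[16] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

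## Appendix

All constants, including those in $O(\cdot)$, are absolute. Unnumbered constants $c,C>0$ may change from line to line. Throughout, $C_0$ is a sufficiently large constant and $\epsilon$ is smaller than a sufficiently small constant.

We use two standard facts [16] about a random set $A$ that contains each key independently with probability $\theta$.

- *Harris's inequality:* non-negative decreasing functions $F_j$ of $A$ satisfy $\mathbb E\prod_jF_j\ge\prod_j\mathbb EF_j$.
- *The Efron–Stein inequality:* $\operatorname{Var}F(A)\le\theta\sum_a\mathbb E\big(F(A\cup\{a\})-F(A\setminus\{a\})\big)^2$.

**Definition A.1. Bloom Designs** *Fix integers $1\le n\le d$ and $q=1-p=e^{-\beta}$ with $1/2\le\beta n\le1$. A design consists of cells $S_1,\dots,S_m\subseteq[d]$ and weights $w_1,\dots,w_m\ge0$. Put*

$$f(A)=1-\sum_{i:\,S_i\cap A\ne\emptyset}w_i .$$

*The design is $\epsilon$-accurate if $|f(A)-q^{|A|}|\le\epsilon$ whenever $|A|\le n$. Equivalently, $|\phi(x)\cdot\phi(x)-K(x,x)|\le\epsilon$ for all binary $x\in D_n$.*

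Note that $1/(4n)\le p\le1/n$, and that $t\mapsto q^t$ is $(1/n)$-Lipschitz for $t\ge0$.

**Proposition A.2. Upper Bound** *There is an equally weighted design with $m=O(n\ln(ed/n)/\epsilon^2)$ such that $|\phi(x)\cdot\phi(y)-K(x,y)|\le\epsilon$ for all $x,y\in[0,1]^d$.*

*Proof:* Draw the cells as independent copies of $S$, and let $T=\lceil2\ln(1/\epsilon)\rceil$. For $1\le t\le T$, at most $(ed/n)^{tn}$ sets satisfy $(t-1)n<|A|\le tn$. For each of them, both $q^{|A|}$ and $\epsilon$ are at most $e^{-(t-1)/2}\le2/t$. Bernstein's inequality gives

$$\mathbb P\big(|f(A)-q^{|A|}|>\epsilon\big)\le2e^{-m\epsilon^2t/6}.$$

If $m\ge18n\ln(ed/n)/\epsilon^2$, then with positive probability none of these events occurs. In that case any larger set has $0\le f(A)\le q^{Tn}+\epsilon\le2\epsilon$ by monotonicity. So $|f(A)-q^{|A|}|\le2\epsilon$ for all $A$.

With $X_s=\{j:x_j>s\}$ and $Y_t=\{j:y_j>t\}$, we have

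$$\phi(x)\cdot\phi(y)=\int_0^1\!\!\int_0^1\big(1-f(X_s)-f(Y_t)+f(X_s\cup Y_t)\big)\,ds\,dt .$$

The same formula with $q^{|A|}$ in place of $f(A)$ gives $K$. The error is at most $6\epsilon$, and we rescale $\epsilon$. ■

**Proposition A.3. Non-linear Decoding** *There is a design with $m=O(n\ln(ed/n)/\epsilon)$ for which $\phi(x)$ and $\phi(y)$ determine $K(x,y)$ to within $2\epsilon$, for all $x,y\in D_n$.*

*Proof:* Let $A,B$ be disjoint sets with $|A|\le n$ and $|B|=\lceil\epsilon n\rceil$. A copy of $S$ misses $A$ and meets $B$ with probability at least $\epsilon/12$. There are at most $(ed/n)^{2n}$ such pairs, so the stated number of cells can serve all of them.

Let $\hat x_j$ be the smallest cell maximum among the cells containing $j$, or $1$ if there is no such cell. Then $\hat x\ge x$, and each level set of $\hat x$ has fewer than $\epsilon n$ extra keys. The set $S$ meets these keys with probability at most $\epsilon$. Hence $|K(\hat x,\hat y)-K(x,y)|\le2\epsilon$. ■

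**Theorem A.4. Optimality of Random Hashing** *Suppose $d\ge\epsilon^{-8}$ and $n\ge C_0\ln(1/\epsilon)$. Then every $\epsilon$-accurate design satisfies*

$$m\ge c\,\frac{n\ln(ed/n)}{\epsilon^2}.$$

*Proof:* If $d/n\ge\epsilon^{-4}$, apply Lemma A.6. Otherwise $n>\epsilon^{-4}$, so $n\epsilon^3>1/\epsilon>(d/n)^{1/4}$, and Lemma A.5 gives the bound. ■

**Lemma A.5. Moderate Dimension** *Suppose $n\ge\epsilon^{-3}$, and let $L=1+\frac12\ln\min(d/n,\,n\epsilon^3)$. Then every $\epsilon$-accurate design has $m\ge cnL/\epsilon^2$.*

*Proof:* If $m$ is small, we construct two random sets that have the same mean size but different mean values of $f$. Let $\theta=n/(100d)$, so that $\theta e^L\le1/32$. By Lemma A.7(a), a set with independent memberships and mean size $\mu\le n/2$ satisfies

$$\mathbb Ef=q^\mu+O(\epsilon).\tag{1}$$

*Step 1: the collision graph.* Put $c_1=\frac14(1-e^{-1/1000})^2$ and $H=1/c_1$. Call a cell *small* if $\theta|S_i|\le H$, and *large* otherwise. A set containing each key independently with probability $\theta/H$ meets each large cell with probability at least $1/2$. By (1), the large cells have total weight at most $1/(50H)+O(\epsilon)\le c_1$.

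Join two keys if they share a small cell. The degrees sum to at most $m(H/\theta)^2$. So at least half the keys have degree at most $\Delta$, where

$$\theta\Delta=200H^2m/n.$$

Choose disjoint sets $V_1,V_2$ of $\lfloor d/4\rfloor$ such keys each. Let $A^0$ contain each key of $V_1\cup V_2$ independently with probability $\theta$, and put

$$y_i=1-(1-\theta)^{|S_i\cap V_1|},\qquad z_i=1-(1-\theta)^{|S_i\cap V_2|}.$$

Applying (1) to $A^0\cap V_1$, $A^0\cap V_2$ and $A^0$ gives $\sum_iw_iy_iz_i=(1-q^{\theta|V_1|})^2+O(\epsilon)\ge2c_1$. Therefore

$$\sum_{i\text{ small}}w_iy_iz_i\ge c_1.\tag{2}$$

*Step 2: a biased set.* Suppose that $\eta\in[\epsilon,1]$ satisfies

$$\eta^2\theta\Delta\le L.\tag{3}$$

Let $A_1$ contain each key of $V_1$ independently with probability $\theta$. For $j\in V_2$, let $N_j$ be its set of neighbours in $V_1$, and put

$$R_j=\frac{(1+\eta)^{|A_1\cap N_j|}}{(1+\eta\theta)^{|N_j|}}.$$

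Then $\mathbb ER_j=1$ and $\mathbb ER_j^2\le(1+\eta^2\theta)^{\Delta}\le e^L$. Since $t-t^2/4\le\min(1,t)\le t$, continuity gives a number $\zeta_j\in[\theta,2\theta]$ for which $\Theta_j=\min(1,\zeta_jR_j)$ has mean exactly $\theta$. The function $\Theta_j$ is increasing in $A_1$, and

$$\mathbb E\Theta_j^2\le4\theta^2e^L\le\theta/8.\tag{4}$$

Given $A_1$, put each $j\in V_2$ into $A_2$ independently with probability $\Theta_j$. The set $A=A_1\cup A_2$ has the same mean size as $A^0$.

*Step 3: the biased set misses more cells.* Fix a cell $S_i$ and a key $j\in S_i\cap V_2$. Let $\Theta_j'$ be $\Theta_j$ evaluated at $A_1\setminus S_i$, and let $\theta_j'\le\theta$ be its mean. Harris's inequality gives

$$\mathbb P(A\cap S_i=\emptyset)=(1-y_i)\,\mathbb E\!\prod_{j\in S_i\cap V_2}\!(1-\Theta_j')\ \ge\ (1-y_i)\!\prod_{j\in S_i\cap V_2}\!(1-\theta_j').\tag{5}$$

For every cell, this is at least $(1-y_i)(1-z_i)=\mathbb P(A^0\cap S_i=\emptyset)$.

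Now let $S_i$ be small, so that $S_i\cap V_1\subseteq N_j$. The set $A_1$ meets $S_i$ with probability $y_i$, independently of $\Theta_j'$. If it does and $\Theta_j'\le1/2$, then $\Theta_j\ge(1+\eta)\Theta_j'$. By (4), the event $\Theta_j'>1/2$ contributes at most $\theta/4$ to $\theta_j'$. Hence

$$\theta-\theta_j'\ge\eta y_i(\theta_j'-\theta/4),$$

which implies $\theta-\theta_j'\ge\eta y_i\theta/4$.

We have $\theta|S_i\cap V_2|\ge z_i$ and $(1-y_i)(1-z_i)\ge e^{-2H}$. So the right side of (5) is at least

$$(1-y_i)(1-z_i)\big(1+\tfrac14\eta y_iz_i\big)\ge\mathbb P(A^0\cap S_i=\emptyset)+\tfrac14e^{-2H}\eta y_iz_i .$$

Summing with weights and using (2), we obtain

$$\mathbb Ef(A)-\mathbb Ef(A^0)\ge c\eta.\tag{6}$$

*Step 4: its size is concentrated.* Adding a key to $A_1$ changes at most $\Delta$ of the $\Theta_j$, each by a factor between $1$ and $1+\eta$. The Efron–Stein inequality, with (3) and (4), gives

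$$\operatorname{Var}\sum_j\Theta_j\le\theta d\cdot\eta^2\Delta^2\cdot4\theta^2e^L\le\frac{nL^2e^L}{\eta^2}\le\frac{ne^{2L}}{\epsilon^2}\le e^2n^2\epsilon .$$

The variance of $|A_1|$ and the mean conditional variance of $|A_2|$ are both at most $n$. Thus $\operatorname{Var}|A|=O(n^2\epsilon)$, and Lemma A.7(a) bounds the left side of (6) by $O(\epsilon)$.

So (3) forces $\eta\le C_1\epsilon$ for a constant $C_1\ge1$. It must therefore fail at $\eta=2C_1\epsilon$. This says that $200H^2m/n>L/(2C_1\epsilon)^2$. ■

A *Poisson sample* with rates $\lambda_a$ gives each key $a$ an independent Poisson count of mean $\lambda_a$. We write $N$ for the total count and $B$ for the set of keys with positive count. From now on, put

$$\lambda=\frac n{10d},\qquad\tau=\frac{pn}{10}\in\Big[\frac1{40},\frac1{10}\Big].$$

**Lemma A.6. Large Dimension** *Suppose $d/n\ge\epsilon^{-4}$ and $n\ge C_0\ln(1/\epsilon)$, and let $L=\ln(d/n)$. Then every $\epsilon$-accurate design has $m\ge cnL/\epsilon^2$.*

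*Proof:* Apply Lemma A.8, and rename the new dimension and accuracy $d$ and $\epsilon$. The hypotheses persist, and the desired bound changes by a constant factor. We may thus assume

$$\sum_iw_i=1,\qquad|S_i|\le d/2,\qquad\sum_iw_i|S_i|\le(1+O(\epsilon))pd.\tag{7}$$

Write $w(R)$ for the weight of a set $R$ of cells. Let $\Gamma_j$ be the set of cells containing $j$, and $U(A)$ the set of cells missing $A$. Then $w(U(A))=f(A)$. We study

$$M_j(A)=w(\Gamma_j\cap U(A))/p,$$

the rescaled weight of the cells that $j$ newly fills when it is added to $A$.

*Step 1: for each set, almost all keys behave typically.* Let $|A|\le n/2$, and let $R$ be either $U(A)$ or its complement. Let $J$ be any set of at least $n/\epsilon$ keys. A Poisson sample with rate $n/(10|J|)$ at each key of $J$ misses $S_i$ with probability $e^{-s_i}$, where $s_i=n|S_i\cap J|/(10|J|)$. Lemma A.7(b), applied to $A$ and to $\emptyset$, gives

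$$\sum_{i\in R}w_ie^{-s_i}=e^{-\tau}w(R)+O(\epsilon).$$

The tangent inequality $e^{-s}\ge e^{-\tau}(1+\tau-s)$ now yields

$$\frac1{|J|}\sum_{j\in J}\frac{w(\Gamma_j\cap R)}p=\frac1\tau\sum_{i\in R}w_is_i\ge w(R)-C_2\epsilon .$$

Since $J$ was arbitrary, fewer than $n/\epsilon$ keys violate

$$w(\Gamma_j\cap R)/p\ge w(R)-C_2\epsilon.\tag{8}$$

Take $R=U(\emptyset)$, the set of all cells. As $n/\epsilon\le\epsilon d$, the negative part of $w(\Gamma_j)/p-1$ has average $O(\epsilon)$ over $j$. By (7), so does the positive part. Hence at least $3d/4$ keys satisfy $w(\Gamma_j)/p\le1+C_3\epsilon$. Call these keys *regular*. For them, $0\le M_j\le2$.

Applying (8) to both $U(A)$ and its complement, we find that all but $2n/\epsilon$ regular keys satisfy

$$|M_j(A)-q^{|A|}|\le C_4\epsilon.\tag{9}$$

*Step 2: for many keys, typical behaviour survives biased sampling.* Let $\mathbb P$ be the law of the Poisson sample with all rates equal to $\lambda$. Let $\mathcal B_j$ be the event that

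$$N\le n/2\quad\text{and}\quad|M_j(B)-q^N|>(C_4+1)\epsilon.$$

Since $\mathbb E(N-|B|)\le d\lambda^2/2$, we have $\mathbb P(N-|B|>\epsilon n)\le n/(\epsilon d)$. Together with (9), this gives $\sum_{j\text{ regular}}\mathbb P(\mathcal B_j)\le3n/\epsilon$. So there is a set $G$ of at least $d/2$ regular keys with

$$\mathbb P(\mathcal B_j)\le\frac{12n}{\epsilon d}\le12e^{-3L/4}\qquad(j\in G).$$

Put $\alpha=4\ln(1/\epsilon)/L\le1$ and $h=L/n$. Then $\alpha h\le1/8$, because $C_0$ is large. Writing $\mathbb E_a$ for the average over all keys, define the compact convex set

$$\mathcal U=\{u:[d]\to\mathbb R_{\ge0}\ :\ \mathbb E_au=1,\ \ \mathbb E_au^{1+\alpha}\le1+\alpha h\}.$$

For $u\in\mathcal U$, let $\mathbb P_u$ be the law of the Poisson sample with rates $\lambda u(a)$. Its density with respect to $\mathbb P$ is the product of $u$ over the sampled keys, counted with multiplicity. The $(1+\alpha)$-th moment of this density is

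$$\exp\big(\lambda d(\mathbb E_au^{1+\alpha}-1)\big)\le e^{\alpha L/10}.$$

By Hölder's inequality, for $j\in G$,

$$\mathbb P_u(\mathcal B_j)\le\big(e^{L/10}\,\mathbb P(\mathcal B_j)\big)^{\alpha/(1+\alpha)}\le e^{-\alpha L/4}=\epsilon .$$

Under every $\mathbb P_u$, the count $N$ is Poisson with mean $n/10$. So $\mathbb E_uq^N=e^{-\tau}$, and $\mathbb P_u(N>n/2)\le\epsilon$ by Lemma A.7(b). Writing $s_i(u)=\lambda\sum_{a\in S_i}u(a)$, we conclude that

$$\Phi_j(u):=\frac1p\sum_{i\in\Gamma_j}w_ie^{-s_i(u)}=\mathbb E_uM_j(B)=e^{-\tau}+O(\epsilon)\tag{10}$$

for all $j\in G$ and $u\in\mathcal U$.

*Step 3: linearization.* For $j\in G$, let $u_j$ minimize the convex function $\Phi_j$ on $\mathcal U$. Put $b_{ji}=w_ie^{-s_i(u_j)}/p$ for $i\in\Gamma_j$, and $b_{ji}=0$ otherwise.

For $u\in\mathcal U$, consider the derivative of $\Phi_j$ at $u_j$ in the direction $u-u_j$. It is non-negative by minimality, and at most $\Phi_j(u)-\Phi_j(u_j)$ by convexity. So (10) gives

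$$0\le\sum_ib_{ji}\big(s_i(u_j)-s_i(u)\big)\le C\epsilon\qquad(u\in\mathcal U).\tag{11}$$

Define

$$Z_{ja}=\frac n{10}\sum_{i=1}^mb_{ji}\Big(\mathbf 1[a\in S_i]-\frac{|S_i|}d\Big).$$

Then $\mathbb E_aZ_{ja}=0$. Subtracting the instances of (11) at $u$ and at the constant function $1$ shows that

$$|\mathbb E_a\,u(a)Z_{ja}|\le C\epsilon\qquad(u\in\mathcal U).$$

With $r=\lceil h\rceil$, Lemma A.9 gives $\mathbb E_aZ_{ja}^{2r}\le(C\epsilon^2r/h)^r$. On the other hand, (7) and (10) give $Z_{jj}\ge\frac n{20}\Phi_j(u_j)\ge n/40$.

*Step 4: rank.* Each $Z_{ja}$ is an inner product of two vectors in $\mathbb R^m$, one depending on $j$ and one on $a$. Expanding its $r$-th power into monomials shows that the matrix $Y=(Z_{ja}^r)_{j,a\in G}$ has rank at most $\binom{m+r-1}r\le(e(m+r)/r)^r$.

Every real square matrix satisfies $(\operatorname{tr}Y)^2\le\operatorname{rank}(Y)\sum_{j,a}Y_{ja}^2$. Therefore

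$$|G|^2\Big(\frac n{40}\Big)^{2r}\le\Big(\frac{e(m+r)}r\Big)^r\,|G|\,d\,\Big(\frac{C\epsilon^2r}h\Big)^r .$$

Since $|G|\ge d/2$, taking $r$-th roots gives $m+r\ge cn^2h/\epsilon^2=cnL/\epsilon^2$. Finally, $r\le L+1$ is less than half of the right side. ■

**Lemma A.7. Averaging** *Every $\epsilon$-accurate design has the following properties.*

*(a) If a random set $A$ has mean size $\mu\le n/2$, then $|\mathbb Ef(A)-q^\mu|\le\epsilon+17\operatorname{Var}|A|/n^2$.*

*(b) Suppose $n\ge C_0\ln(1/\epsilon)$, and take a Poisson sample with rates $\lambda_a\le\epsilon$ of total $\Lambda\le3n/10$. Then $\mathbb P(N>n/2)\le\epsilon$, and each fixed $A$ with $|A|\le n/2$ satisfies*

$$\mathbb Ef(A\cup B)=q^{|A|}e^{-p\Lambda}+O(\epsilon).$$

*Proof:* The function $1-f$ is non-negative and subadditive. Splitting a set into pieces of size at most $n$ therefore gives, for every $A$,

$$|f(A)-q^{|A|}|\le\epsilon+\frac{4|A|}n\,\mathbf 1[\,|A|>n\,].\tag{12}$$

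For (a), the last term is at most $16(|A|-\mu)^2/n^2$. Taylor's theorem gives $|\mathbb Eq^{|A|}-q^\mu|\le\operatorname{Var}|A|/(2n^2)$.

For (b), Chernoff's bound shows that $\mathbb P(N>n/2)$ and $\mathbb E\big[(N/n)\mathbf 1[N>n/2]\big]$ are at most $Ce^{-cn}\le\epsilon$. By (12), $\mathbb Ef(A\cup B)=\mathbb Eq^{|A\cup B|}+O(\epsilon)$. The non-negative variable $|A|+N-|A\cup B|$ has mean at most

$$\sum_{a\in A}\lambda_a+\tfrac12\sum_a\lambda_a^2\le\epsilon n.$$

We may thus replace $q^{|A\cup B|}$ by $q^{|A|+N}$ at a further cost of $\epsilon$. Finally, $\mathbb Eq^N=e^{-p\Lambda}$. ■

**Lemma A.8. Normalization** *Under the hypotheses of Lemma A.6, an $\epsilon$-accurate design with $m$ cells yields a $C\epsilon$-accurate design, where $C\ge2$, with at most $m$ cells on $d'\ge d/2$ keys. The new design satisfies (7) with $d'$ in place of $d$.*

*Proof:* Put $s_i=\lambda|S_i|$, $y_i=e^{-s_i}$, $y=e^{-\tau}$ and $v_i=w_i(1-y_i)$. Lemma A.7(b), with all rates equal to $t\lambda$, gives $\sum_iw_i(1-y_i^t)=1-y^t+O(\epsilon)$ for $t=1,2,3$. Taking linear combinations,

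$$\sum_iv_i=1-y+O(\epsilon),\qquad\sum_iv_i(y_i-y)=O(\epsilon),\qquad\sum_iv_i(y_i-y)^2=O(\epsilon).$$

Call a cell *light* if $s_i<\tau/2$, *heavy* if $s_i>1$, and *medium* otherwise. By the third estimate, the $v_i$ of the light and heavy cells sum to $O(\epsilon)$. Hence

$$\sum_{\rm heavy}w_i=O(\epsilon),\qquad\sum_{\rm light}w_is_i=O(\epsilon),\tag{13}$$

and all three estimates hold for the medium cells alone.

The functions $1/(1-t)$ and $-\ln t/(1-t)$ have bounded first and second derivatives on $[e^{-1},e^{-\tau/2}]$. Expanding them about $y$ and summing with weights $v_i$ gives

$$\sum_{\rm medium}w_i=1+O(\epsilon),\qquad\sum_{\rm medium}w_is_i=\tau+O(\epsilon).\tag{14}$$

By (13), the light cells containing a key have total weight $O(\epsilon/n)$ on average over keys. The same bound, doubled, holds for at least half the keys. Keep only those keys, delete the light and heavy cells, and rescale the remaining weights to sum to $1$. On sets of at most $n$ retained keys, this changes $f$ by $O(\epsilon)$.

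Now derive (13) and (14) again for the new design, with $\lambda=n/(10d')$. Replace each of its heavy cells by the empty set, keeping its weight. This changes $f$ by $O(\epsilon)$. Every cell now has size at most $10d'/n\le d'/2$, and $\sum_iw_is_i\le\tau+O(\epsilon)$. These statements give (7). ■

**Lemma A.9. Moments** *Let $0<\alpha\le1$ and $h>0$ satisfy $\alpha h\le1/8$. Let $r=\lceil h\rceil$, and define $\mathcal U$ as in Lemma A.6. Suppose $Z:[d]\to\mathbb R$ has mean zero and $|\mathbb E_a\,uZ|\le\delta$ for all $u\in\mathcal U$. Then*

$$\mathbb E_aZ^{2r}\le(C\delta^2r/h)^r.$$

*Proof:* By symmetry it suffices to treat the positive part $Z_+$, which we may assume is not identically zero.

Suppose $h\le1$, so that $r=1$. Put $v=Z_+/(\mathbb E_aZ_+^2)^{1/2}$ and $u=1+\sqrt h\,(v-\mathbb E_av)$. Then $u$ is non-negative, with mean $1$ and variance at most $h$. The inequality $u^{1+\alpha}\le(1-\alpha)u+\alpha u^2$ shows that $u\in\mathcal U$. Hence $\delta\ge\mathbb E_a\,uZ=(h\,\mathbb E_aZ_+^2)^{1/2}$, as required.

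Suppose $h>1$, and put $\psi(t)=\max(1,te^{\alpha t}/h)$ for $t\ge0$. We claim that the set $E=\{Z>\delta\psi(t)\}$ has density $\pi\le e^{-t}$. If not, let $\gamma=1/\psi(t)$ and $u=1-\gamma+\gamma\mathbf 1_E/\pi$. By convexity,

$$\mathbb E_au^{1+\alpha}\le1+\gamma(\pi^{-\alpha}-1)\le1+\gamma\alpha te^{\alpha t}\le1+\alpha h .$$

So $u\in\mathcal U$, while $\mathbb E_a\,uZ>\gamma\delta\psi(t)=\delta$. This contradiction proves the claim.

We have $r\le2h$ and $2r\alpha\le1/2$. Integrating the quantile bound gives

$$\mathbb E_aZ_+^{2r}\le\delta^{2r}\int_0^\infty\psi(t)^{2r}e^{-t}\,dt\le\delta^{2r}\Big(1+h^{-2r}\int_0^\infty t^{2r}e^{-t/2}\,dt\Big)\le\delta^{2r}(1+2\cdot8^{2r}).$$

Since $r/h\ge1$, the lemma follows. ■

**Corollary A.10. Star Discrepancy** *If $d\ge\epsilon^{-3}$, then every set of points in $[0,1)^d$ with star discrepancy at most $\epsilon$ has at least $cd/\epsilon^2$ points. The same holds if the points carry arbitrary non-negative weights.*

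*Proof:* Take $n=d$ and $q=2^{-1/d}$. Give each point $z$ the cell $\{j:z_j\ge q\}$, with the weight of $z$. Consider the box with sides $[0,q)$ for $j\in A$ and $[0,1)$ for $j\notin A$. It has volume $q^{|A|}$, and it contains exactly the points whose cells miss $A$. The case $A=\emptyset$ shows that the total weight is within $\epsilon$ of $1$. The design is therefore $2\epsilon$-accurate, and Lemma A.5 applies. ■

**Proposition A.11. Very High Accuracy** *Let $n=d\ge2$, and suppose $\epsilon\le d^{-r}$ for an integer $r\ge1$. Then there is an $\epsilon$-accurate design with $m\le C(3/4)^r\,d/\epsilon^2$.*

*Proof:* Use every set of size at most $r$ as a cell, weighted by its probability under the law of $S$. This takes at most $(d+1)^r\le(3/4)^r\epsilon^{-2}$ cells. The remaining probability is $\rho\le\binom d{r+1}p^{r+1}\le1/(r+1)!$.

If $\rho>0$, draw $m'=\lceil Cd\rho^2/\epsilon^2\rceil$ further cells from the law of $S$ conditioned on $|S|>r$, and give each the weight $\rho/m'$. Hoeffding's inequality and a union bound over the $2^d$ sets $A$ show that the design is $\epsilon$-accurate with positive probability. ■
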